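# A Sharp Factor 1+ρ for Term-by-Term Relaxations of Polynomials with Positive Coefficients on Positive Boxes with Bound Ratio ρ

Claude

*Autonomous unpublished manuscript*

**Abstract** Luedtke, Namazifar and Linderoth proved that the McCormick gap of a bilinear function with positive coefficients is at most twice its convex hull gap. We extend this guarantee to polynomials of every degree with positive coefficients, relaxed term by term. Suppose that each variable occurring in a term of degree at least three has bounds $0<\ell_j<u_j\le\rho\ell_j$. Then the term-by-term gap is at most $1+\rho$ times the convex hull gap at every point of the box. The factor 2 for bilinear functions is the case $\rho=1$. For every $\rho>1$ the constant $1+\rho$ is the best one independent of degree and dimension. This remains so for multilinear functions with unit coefficients, even when terms are convexified jointly in groups of any fixed size.

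**Keywords** Global optimization · Multilinear function · Polynomial · Convex envelope

## 1 Introduction

A polynomial is usually relaxed by treating its monomials separately, and one would like to know how much is lost by doing so. We study this question for

$$\phi(x)=\sum_{t\in T}a_tf_t(x),\qquad f_t(x)=\prod_{j\in J_t}x_j,\qquad a_t>0, \tag{1}$$

on a box $D=[\ell,u]\subset\mathbb R^n$ with $\ell<u$. Each $J_t$ is a multiset of indices, so powers are allowed. If no $J_t$ repeats an index, then $\phi$ is multilinear.

Let cav and vex denote the concave and convex envelopes over $D$. The *convex hull gap* and the *term-by-term gap* are

$$\operatorname{chgap}[\phi]=\operatorname{cav}[\phi]-\operatorname{vex}[\phi],\qquad \operatorname{tgap}[\phi]=\sum_{t\in T}a_t\operatorname{chgap}[f_t].$$

For a bilinear function, tgap is the gap of the McCormick relaxation [11]. Luedtke, Namazifar and Linderoth [10, Theorem 6] proved that a bilinear function $b$ with positive coefficients, whose graph can be colored with $\chi$ colors, satisfies

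$$\operatorname{tgap}[b](x)\le\Big(2-\frac1{\lceil\chi/2\rceil}\Big)\operatorname{chgap}[b](x)\qquad\forall x\in D. \tag{2}$$

After experiments on $[1,2]^5$ and $[0,1]^6$, they conjectured that a constant bound also holds for multilinear functions with positive coefficients on nonnegative boxes [10, Conjecture 1]. Their proof of (2) reduces the problem to half-integral points and then to cuts in graphs. Both steps are specific to degree two.

Boland, Dey, Kalinowski, Molinaro and Rigterink [3] showed that for bilinear functions with mixed signs the worst ratio has order $\sqrt n$, even on bipartite graphs. For positive coefficients, their cut formula identifies the best constant for a given graph with the fractional cut-covering number studied by Šámal [14].

In higher degree, Benson [2] and Tawarmalani, Richard and Xiong [16] give explicit envelopes of monomials. Adams, Gupte and Xu [1] bound the additive error of monomial convexification, in particular on $[1,\rho]^n$. Khajavirad [8] and Schutte and Walter [15] compare relaxations by inclusion. None of these results bounds the ratio of the two gaps.

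We prove that, when $0<\ell_j$ and $u_j\le\rho\ell_j$ for the variables in terms of degree at least three,

$$\operatorname{tgap}[\phi]\le\operatorname{chgap}[\phi]+\rho\big(\operatorname{cav}[\phi]-\phi\big)\le(1+\rho)\operatorname{chgap}[\phi],$$

and that $1+\rho$ cannot be lowered. For example, the supremum of the ratio over all functions (1) on the boxes $[1,2]^n$ is exactly 3. Thus the conjectured constant exists for each fixed bound ratio, and it necessarily depends on that ratio.

We recall, but cannot give a reference for, informal notes placing the worst multilinear ratio between $\max\{2,\rho\}$ and $\rho+2$. As we remember them, they use a multiscale example, a reduction to a common bound ratio, and a mixture of two roundings. We claim no priority for those estimates or that general plan, and no proof below relies on them. Our contributions are the exact constant, the reflected distribution that yields it, and the extension to terms with repeated factors.

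In §2 we introduce the reflected distribution and prove an inequality for a single product. In §3 we deduce the main result (Theorem 1). We also give a point-dependent bound that allows zero lower bounds, and a bound for multilinear functions that retains the coloring number in (2). In §4 we construct examples whose ratio tends to $1+\rho$. Open questions are in §5, and two auxiliary proofs are in the appendix.

*Notation:* We write $\mathbb 1[\cdot]$ for the indicator of an event and $\mathbf 1$ for the vector of ones. Empty products equal one, and $0^0=1$. The degree of $f_t$ is $d_t$, and $I$ is the set of variables that occur in some term with $d_t\ge3$. The *normalized coordinates* of $x\in D$ are $p_j=(x_j-\ell_j)/(u_j-\ell_j)$. Through them we regard functions on $D$ as functions on $[0,1]^n$.

## 2 Relaxation of a single product term

### 2.1 Preliminaries

For a continuous function $\psi$ on a box, $\operatorname{vex}[\psi](x)$ and $\operatorname{cav}[\psi](x)$ are the minimum and maximum of $\mathbb E\psi(\xi)$ over finitely supported random points $\xi$ of the box with mean $x$. If $\psi$ is multilinear, distributions on the vertices suffice [13].

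We use two particular distributions. Let $p\in[0,1]^d$, let $\delta_i=\min\{p_i,1-p_i\}$, and let $U$ be uniform on $(0,1)$. Put $v_i=0$ if $p_i\le1/2$ and $v_i=1$ otherwise. Define

$$Z_i=\mathbb 1[U\le p_i],\qquad
Y_i=\begin{cases}1-p_i&\text{if }U\le\delta_i/(1-\delta_i),\\ v_i&\text{otherwise.}\end{cases} \tag{3}$$

The vector $Z$ is the threshold rounding that defines the Lovász extension [9]. We call $Y$ the *reflected* vector: each coordinate is either reflected about $1/2$ or moved to its nearest bound.

Let $E_i$ be the event $U\le\delta_i/(1-\delta_i)$. Then

$$Y_i=(1-\delta_i)\mathbb 1[E_i]\ \text{ if }v_i=0,\qquad 1-Y_i=(1-\delta_i)\mathbb 1[E_i]\ \text{ if }v_i=1. \tag{4}$$

Hence $\mathbb EY=\mathbb EZ=p$. Set

$$C[\psi](p)=\mathbb E\psi(Z),\qquad R[\psi](p)=\mathbb E\psi(Y).$$

Both operators are linear in $\psi$, and both take values between $\operatorname{vex}[\psi]$ and $\operatorname{cav}[\psi]$.

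The choice of $Y$ is explained by the following identity.

**Lemma 1** *For $p\in[0,1]^2$,*

$$\mathbb E[Y_1Y_2]-\max\{0,p_1+p_2-1\}=\min\{p_1,p_2\}-p_1p_2 .$$

*Proof* Assume $\delta_2\le\delta_1$. Then $\delta_2\le p_1\le1-\delta_2$, and $Y_1=1-p_1$ on $E_2$.

If $p_2\le1/2$, then (4) gives $\mathbb E[Y_1Y_2]=\delta_2(1-p_1)$. The maximum is $0$ and the minimum is $\delta_2$.

If $p_2>1/2$, then (4) gives $\mathbb E[Y_1Y_2]=p_1-\delta_2(1-p_1)$. The maximum is $p_1-\delta_2$ and the minimum is $p_1$.

In both cases the identity follows. □

### 2.2 Products of any degree

Fix $r\in[0,1)$, and put $\eta=1-r$ and $g(s)=r+\eta s$. For a vector $p\in[0,1]^d$ of any length, let

$$F(p)=\prod_{i=1}^d g(p_i),\qquad Q(p)=\sum_{i=1}^d(1-p_i).$$

Let $h:[0,\infty)\to\mathbb R$ interpolate linearly between the values $h(k)=r^k$ at the nonnegative integers. Its slope on $[k,k+1]$ is $-\eta r^k$. Thus $h$ is convex, and $h(s+1)=rh(s)$.

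If $B_i$ are independent Bernoulli variables with means $1-p_i$, Jensen's inequality gives

$$F(p)=\mathbb E\,h\Big(\sum_iB_i\Big)\ge h(Q(p)). \tag{5}$$

In fact $h\circ Q$ is the convex envelope of $F$ (see [16] and [1, §4.1]), but we need only (5).

**Lemma 2** *Let $\kappa\ge1$ satisfy $r\kappa\le1$. If $p\in[0,1]^d$ satisfies*

$$g(p_i)\ge\kappa^{-(1-p_i)}\qquad\text{for all }i, \tag{6}$$

*then*

$$R[F](p)-h(Q(p))\le\kappa\big(C[F](p)-F(p)\big).$$

*Proof* Abbreviate the quantities at $p$ by $F,C,R,Q$, and let

$$\Phi=\kappa(C-F)-R+h(Q).$$

We prove $\Phi\ge0$ by induction on $d$. For $d=0$ we have $\Phi=0$.

Let $d\ge1$ and $m=d-1$. Reorder the coordinates so that $\delta=\delta_d$ is the smallest $\delta_i$. Let $p'=(p_1,\dots,p_m)$, and use primes for the quantities at $p'$. By induction, $\Phi'\ge0$. Put

$$W=F(\mathbf 1-p')=\prod_{i\le m}g(1-p_i).$$

The choice of $\delta$ has three consequences for every $i\le m$:

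- If $U\le\delta$, then $Z_i=1$.
- If $U>1-\delta$, then $Z_i=0$.
- On the event $E_d$, we have $Y_i=1-p_i$.

*Case 1: $p_d=\delta\le1/2$.* Write the last factor as $g(s)=r+\eta s$. The facts above and (4) give

$$F=rF'+\eta\delta F',\qquad C=rC'+\eta\delta,\qquad R=rR'+\eta\delta W.$$

The slope of $h$ on $[0,m+1]$ is at most $-\eta r^m$, so

$$h(Q)=h(Q'+1-\delta)\ge rh(Q')+\eta\delta r^m.$$

Since $\kappa\ge1$ and $F'\le1$, we obtain

$$\Phi-r\Phi'\ge\eta\delta\big[\kappa(1-F')-W+r^m\big]\ge\eta\delta\big[1+r^m-F'-W\big]. \tag{7}$$

Expanding the two products gives

$$F'+W=\sum_{S\subseteq\{1,\dots,m\}}r^{m-|S|}\eta^{|S|}\Big(\prod_{i\in S}p_i+\prod_{i\in S}(1-p_i)\Big).$$

The weights $r^{m-|S|}\eta^{|S|}$ sum to one. The expression in parentheses equals 2 for $S=\emptyset$ and is at most 1 otherwise. Hence $F'+W\le1+r^m$, and (7) shows that $\Phi\ge0$.

*Case 2: $p_d=1-\delta>1/2$.* Now write the last factor as $g(s)=1-\eta(1-s)$. We get

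$$F=F'-\eta\delta F',\qquad C=C'-\eta\delta r^m,\qquad R=R'-\eta\delta W.$$

With $k=\lfloor Q'\rfloor$, convexity gives $h(Q)=h(Q'+\delta)\ge h(Q')-\eta\delta r^k$. Therefore

$$\Phi-\Phi'\ge\eta\delta\big[\kappa(F'-r^m)+W-r^k\big]. \tag{8}$$

By (6), $F'\ge\kappa^{-Q'}$. We also have $g(s)\ge r\kappa^s$ on $[0,1]$. This is trivial for $r=0$. For $r>0$ it follows from the weighted AM–GM inequality $g(s)\ge r^{1-s}$ and from $\kappa\le1/r$. Consequently

$$r^m\kappa^{Q'}\le W\le1. \tag{9}$$

The bracket in (8) is thus at least

$$\big(\kappa^{1-Q'}-r^k\big)+r^m\big(\kappa^{Q'}-\kappa\big). \tag{10}$$

If $Q'\ge1$, both summands are nonnegative, the first because $\kappa^{1-Q'}\ge\kappa^{-k}\ge r^k$. If $Q'<1$, then $k=0$ and (10) equals

$$\big(\kappa^{1-Q'}-1\big)\big(1-r^m\kappa^{Q'}\big),$$

which is nonnegative by (9). In either case $\Phi\ge\Phi'\ge0$. □

## 3 General polynomials with positive coefficients

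### 3.1 Concave envelope of a sum of terms

For multilinear functions the next lemma is known [4, 10, 12, 16]. We include the short argument, which also covers powers.

**Lemma 3** *Let $\phi$ be as in (1), with $\ell_j\ge0$ for $j\in I$. Then $\operatorname{cav}[f_t]=C[f_t]$ for all $t$, and*

$$\operatorname{cav}[\phi]=C[\phi]=\sum_{t\in T}a_t\operatorname{cav}[f_t].$$

*Proof* Let $\psi$ be $\phi$ or one of the $f_t$. In normalized coordinates, $\psi$ is an affine function plus a nonnegative combination of nonconstant monomials. For quadratic terms this holds on any box.

The operator $C$ fixes affine functions. It maps a nonconstant monomial in $p$ to the minimum of the coordinates occurring in it, which is a concave overestimator of that monomial. So $C[\psi]$ is a concave overestimator of $\psi$. Since also $C[\psi]\le\operatorname{cav}[\psi]$, equality holds. □

### 3.2 Approximation results in every degree

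Our main result is the following.

**Theorem 1** *Let $\phi$ be as in (1), and let $\rho\ge1$. Suppose that $0<\ell_j$ and $u_j\le\rho\ell_j$ for all $j\in I$. Then, for every $x\in D$,*

$$\operatorname{tgap}[\phi](x)\le\operatorname{chgap}[\phi](x)+\rho\big(\operatorname{cav}[\phi](x)-\phi(x)\big)\le(1+\rho)\operatorname{chgap}[\phi](x). \tag{11}$$

If $\phi$ has degree at most two, then $I=\emptyset$, and we may take $\rho=1$ on any box. The theorem then gives the factor 2 of [10] with a remainder:

$$\operatorname{tgap}[\phi]\le2\operatorname{chgap}[\phi]-\big(\phi-\operatorname{vex}[\phi]\big).$$

We prove Theorem 1 together with a version that depends on the point and permits zero lower bounds.

**Theorem 2** *Let $\phi$ be as in (1). Let $r\in[0,1)$ and $q\in(0,1]$ satisfy $(1-r)q<1$. Suppose that $\ell_j\ge0$ and $\ell_j\ge ru_j$ for all $j\in I$. If $x\in D$ has $p_j\ge1-q$ for all $j\in I$, then (11) holds at $x$ with $\rho$ replaced by*

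$$\kappa=\big(1-(1-r)q\big)^{-1/q}.$$

For example, let $D=[0,1]^n$ and $0<\theta<1$. On $[\theta,1]^n$ the ratio of the gaps is at most $1+\theta^{-1/(1-\theta)}\le1+e/\theta$, in every degree.

*Proof of Theorems 1 and 2* If $I\neq\emptyset$, then Theorem 1 is the case $r=1/\rho$, $q=1$ of Theorem 2. If $I=\emptyset$, only the quadratic and affine cases below occur, and they work for every $\kappa\ge1$.

We first check the hypotheses of Lemma 2. Clearly $\kappa\ge1$. The weighted AM–GM inequality gives $1-\eta q\ge r^q$, so $r\kappa\le1$. By concavity, $\ln(1-\eta s)\ge(s/q)\ln(1-\eta q)$ for $0\le s\le q$. Taking $s=1-p_j$ shows that (6) holds for every $j\in I$.

For each term we construct a convex function $\underline f_t\le f_t$ on $D$ such that, at $x$,

$$R[f_t]-\underline f_t\le\kappa\big(C[f_t]-f_t\big). \tag{12}$$

Observe that $Y_j$ and $Z_j$ depend only on $p_j$ and $U$. Hence (3) commutes with selecting coordinates and with repeating them. Lemmas 1 and 2 therefore apply to any list of coordinates of $p$, with repetitions allowed.

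*Affine terms.* If $d_t\le1$, take $\underline f_t=f_t$.

*Quadratic terms.* If $d_t=2$, then $f_t=A(p)+c\,p_ip_j$ with $A$ affine and $c>0$, where possibly $i=j$. Take

$$\underline f_t=A(p)+c\max\{0,p_i+p_j-1\}.$$

Lemma 1 gives $R[f_t]-\underline f_t=C[f_t]-f_t\ge0$, and (12) follows.

*Terms of higher degree.* Let $d_t=d\ge3$, and list $J_t$ as $j_1,\dots,j_d$. For $j\in I$ we have

$$x_j=\sigma_j+\tau_j\,g(p_j),\qquad \sigma_j=\frac{\ell_j-ru_j}{\eta}\ge0,\qquad \tau_j=\frac{u_j-\ell_j}{\eta}>0. \tag{13}$$

Multiplying out gives

$$f_t=\sum_{S\subseteq\{1,\dots,d\}}c_S\,F(p^S),\qquad p^S=(p_{j_i})_{i\in S},\qquad c_S\ge0.$$

Take $\underline f_t=\sum_Sc_S\,h(Q(p^S))$. This function is convex, and it underestimates $f_t$ by (5). Applying Lemma 2 to each $p^S$ and summing with weights $c_S$ proves (12).

Now sum (12) with weights $a_t$. Lemma 3 and the inequality $\operatorname{vex}[\phi]\le R[\phi]$ give

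$$\operatorname{vex}[\phi]-\sum_ta_t\underline f_t\le\kappa\big(\operatorname{cav}[\phi]-\phi\big).$$

Since $\underline f_t\le\operatorname{vex}[f_t]$, another use of Lemma 3 yields

$$\operatorname{tgap}[\phi]\le\sum_ta_t\big(C[f_t]-\underline f_t\big)\le\operatorname{chgap}[\phi]+\kappa\big(\operatorname{cav}[\phi]-\phi\big). \tag{14}$$

Finally, $\operatorname{cav}[\phi]-\phi\le\operatorname{chgap}[\phi]$. □

Inequality (14) bounds the gap of an explicit polyhedral relaxation. When the bound ratios agree, that relaxation is small. The proof is in §6.1.

**Corollary 1** *Let $\phi$ be as in (1), with $u_j=\rho\ell_j>0$ for all $j\in I$, where $\rho>1$. Then the graph of $\phi$ over $D$ has a linear relaxation with $O(n+\sum_td_t^2)$ variables and constraints whose gap is at most $(1+\rho)\operatorname{chgap}[\phi]$ everywhere.*

### 3.3 Dependence on the coloring number

For multilinear functions of small degree on narrow boxes, a comparison with (2) gives more. Let $G$ be the graph joining two variables whenever they occur in a common term.

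**Corollary 2** *Under the hypotheses of Theorem 1, let $\phi$ be multilinear of degree $d\ge2$, and let $G$ be $\chi$-colorable. Then*

$$\operatorname{tgap}[\phi]\le\min\Big\{1+\rho,\ \Big(2-\frac1{\lceil\chi/2\rceil}\Big)\rho^{\,d-2}\Big\}\operatorname{chgap}[\phi]\qquad\text{on }D.$$

For $d=2$ this is exactly (2).

*Proof* Let $\mathcal S$ be the cone of multilinear functions whose mixed second derivatives are nonnegative on $D$. Such functions are supermodular, so $\operatorname{cav}[\psi]=C[\psi]$ for $\psi\in\mathcal S$ [9, 16]. Hence $\operatorname{chgap}[\psi](x)$ is the maximum of $C[\psi](x)-\mathbb E\psi(\xi)$ over all $\xi$ with mean $x$. Each of these expressions is linear in $\psi$ and nonnegative on $\mathcal S$. It follows that

$$\psi\in\mathcal S,\ \ \psi'-\psi\in\mathcal S\quad\Longrightarrow\quad\operatorname{chgap}[\psi]\le\operatorname{chgap}[\psi']. \tag{15}$$

Define

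$$b_t=\sum_{\{i,j\}\subseteq J_t}\Big(\prod_{k\in J_t\setminus\{i,j\}}\ell_k\Big)x_ix_j,\qquad b=\sum_ta_tb_t,$$

where the inner sum is over pairs of distinct indices. Comparing second derivatives shows that $b_t$, $f_t-b_t$ and $\rho^{d-2}b_t-f_t$ all lie in $\mathcal S$. By (15) and the subadditivity of chgap,

$$\operatorname{tgap}[\phi]\le\rho^{d-2}\sum_ta_t\operatorname{chgap}[b_t]\le\rho^{d-2}\operatorname{tgap}[b],\qquad \operatorname{chgap}[b]\le\operatorname{chgap}[\phi].$$

The function $b$ has positive coefficients and graph $G$. Applying (2) to $b$ gives the second bound, and Theorem 1 gives the first. □

## 4 Worst-case examples

### 4.1 The constant is sharp

**Theorem 3** *For every $\rho>1$ and $\varepsilon\in(0,1)$, there are a multilinear function $\phi$ with positive coefficients on some box $[1,\rho]^n$ and a point $\hat x$ of that box such that*

$$\operatorname{tgap}[\phi](\hat x)>(1+\rho-\varepsilon)\operatorname{chgap}[\phi](\hat x).$$

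The example has a bilinear part with term-by-term gap 1, and a part of high degree with term-by-term gap close to $\rho$. The two parts require incompatible distributions, so the convex hull gap of their sum is only about 1.

*Proof* Put $\alpha=\rho-1$, $r=1/\rho$ and $\eta=1-r$. Then $\alpha=\rho\eta$ and $\alpha-\eta=\alpha\eta$.

Let $L\ge2$ be an integer and $N=4^L$. The variables are $y_1,\dots,y_N$ and $z_0,\dots,z_L$, all in $[1,\rho]$. Put $m_0=N$, and $m_k=2^k$ for $1\le k\le L$. Let $\mathcal P_k$ be a partition of $\{1,\dots,N\}$ into $m_k$ blocks of size $n_k=N/m_k$. Define

$$\psi_k=z_k\sum_{S\in\mathcal P_k}\prod_{j\in S}\frac{y_j}{\rho},\qquad
\phi=\frac{\psi_0}{\alpha\eta}+\frac1{\eta L}\sum_{k=1}^L\psi_k .$$

Let $\hat x$ be the point with $y_j=\rho-\alpha/N$ and $z_k=1+\alpha/m_k$. All envelopes below are evaluated at $\hat x$.

At a vertex, write $A_k=\mathbb 1[z_k=\rho]$, $B_j=\mathbb 1[y_j=1]$ and $B(S)=\sum_{j\in S}B_j$. A random vertex has mean $\hat x$ exactly when $\mathbb EA_k=1/m_k$ and $\mathbb EB_j=1/N$ for all $k$ and $j$. The term of $\psi_k$ indexed by $S$ takes the value $\rho^{A_k-B(S)}$.

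*The term-by-term gap.* Since $\mathbb EA_k=\mathbb EB(S)$, Jensen's inequality shows that this term has expectation at least 1. Equality holds when the events $\{B_j=1\}$, $j\in S$, partition the event $\{A_k=1\}$. So the convex envelope of the term equals 1.

Under threshold rounding, $A_k=1$ when $U\le1/m_k$, and all $B_j$ equal 1 when $U>1-1/N$. These two events are disjoint. By Lemma 3, the concave envelope of the term is $1+\alpha/m_k-(1-r^{n_k})/N$. Summing over the blocks gives

$$\operatorname{cav}[\psi_k]=m_k+\alpha-\frac{1-r^{n_k}}{n_k},\qquad \operatorname{tgap}[\psi_k]=\alpha-\frac{1-r^{n_k}}{n_k}. \tag{16}$$

For $k=0$ this gap is $\alpha-\eta=\alpha\eta$. For $k\ge1$ it is at least $\alpha-2^{-L}$. Therefore

$$\operatorname{tgap}[\phi]\ge1+\rho-\frac{2^{-L}}\eta. \tag{17}$$

*The convex hull gap.* Take any random vertex with mean $\hat x$, and put

$$M=\sum_{j=1}^NB_j,\qquad G_k=\sum_{S\in\mathcal P_k}\big(1-r^{B(S)}\big).$$

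Then $\mathbb EM=1$ and $G_0=\eta M$. For integers $i\ge0$ we have $1-r^i\le\min\{1,\eta i\}$, so

$$G_k\le\min\{2^k,\eta M\}\qquad(1\le k\le L). \tag{18}$$

At a vertex, $\psi_k=(1+\alpha A_k)(m_k-G_k)$. Combining this with (16) gives

$$\operatorname{cav}[\psi_0]-\mathbb E\psi_0=\alpha\eta\,\mathbb E[A_0M],\qquad
\operatorname{cav}[\psi_k]-\mathbb E\psi_k\le\mathbb E\big[(1+\alpha A_k)G_k\big].$$

By Lemma 3,

$$\operatorname{cav}[\phi]-\mathbb E\phi\le\mathbb E\Big[A_0M+\frac1{\eta L}\sum_{k=1}^LG_k\Big]+\frac\rho L\,\mathbb E\sum_{k=1}^LA_kG_k. \tag{19}$$

By (18), the expression in square brackets is at most $M$ when $A_0=0$, and at most $M+2^L/\eta$ when $A_0=1$. Since $\mathbb EA_0=4^{-L}$, its expectation is at most $1+2^{-L}/\eta$.

To bound the last sum in (19), fix an outcome and put $w=\eta M$. Split the indices $k$ into three ranges and use (18) in each:

- The indices with $2^k\le w$ contribute at most $2w$ in total.
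- At most $1+\log_2L$ indices satisfy $w<2^k\le Lw$, and each contributes at most $w$.
- An index with $2^k>Lw$ contributes at most $A_kw\le A_k2^k/L$.

Since $\mathbb Ew=\eta\le1$ and $\mathbb E[A_k2^k]=1$, the sum has expectation at most $4+\log_2L$. The random vertex was arbitrary, so

$$\operatorname{chgap}[\phi]\le1+\frac{2^{-L}}\eta+\frac{\rho(4+\log_2L)}L. \tag{20}$$

As $L\to\infty$, the right sides of (17) and (20) tend to $1+\rho$ and to 1. □

### 4.2 Unit coefficients and groups of terms

One way to strengthen the relaxation is to convexify several terms together. Groups of bounded size do not improve the worst-case constant.

**Theorem 4** *Let $\rho>1$, $\varepsilon\in(0,1)$, and let $s\ge2$ be an integer. There are a multilinear function $\phi=\sum_{t\in T}f_t$ with unit coefficients on some box $[1,\rho]^n$, and a point $x$ of that box, with the following property. For every partition of $T$ into groups $T_i$ of at most $s$ terms,*

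$$\sum_i\operatorname{chgap}\Big[\sum_{t\in T_i}f_t\Big](x)>(1+\rho-\varepsilon)\operatorname{chgap}[\phi](x).$$

The proof, in §6.2, applies random sparsification to the example of Theorem 3.

### 4.3 The role of the hypotheses

Positive coefficients are needed. Consider $x_1x_2x_3-x_1x_2x_4$ on $[1,\rho]^4$, at a point with $x_3=x_4=1$ and $1<x_1,x_2<\rho$. The function vanishes on the face containing this point, so its convex hull gap is zero. Each of its two terms has a positive gap.

Theorem 1 also fails for the recursive McCormick relaxation. The trilinear example in [10, §2.3] has a positive recursive McCormick gap at a point of $[1,\rho]^3$ where the convex hull gap is zero.

## 5 Concluding remarks

For polynomials with positive coefficients on positive boxes with bound ratio at most $\rho>1$, the supremum of the ratio between the term-by-term gap and the convex hull gap is exactly $1+\rho$. As branching narrows a positive box, this guarantee approaches the bilinear factor 2, uniformly in the degree and the dimension.

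Two questions remain. The degrees in Theorem 3 are unbounded, and we have not determined the exact constant for a fixed degree $d\ge3$. Also, when the bound ratios differ, our explicit underestimator of a term of degree $d$ can have $2^d$ summands. It would be useful to have a formulation of polynomial size with the same guarantee on such boxes.

## 6 Appendix

### 6.1 Proof of Corollary 1

Take $r=1/\rho$. By (14), it suffices to describe the constraints $\underline f_t\le w_t\le C[f_t]$ for each term. Terms of degree at most two need a bounded number of inequalities.

Let $d=d_t\ge3$. In (13) we now have $\sigma_j=0$, so $f_t$ is a positive multiple of $F$ evaluated at its list of $d$ normalized coordinates. The underestimator is the same multiple of

$$h(Q)=\max_{0\le k<d}r^k\big(1-\eta(Q-k)\big),$$

which needs $d$ inequalities.

If the list is sorted as $p_{(1)}\le\dots\le p_{(d)}$, then

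$$C[F]=r^d+\eta\sum_{k=1}^dr^{k-1}p_{(k)}.$$

By the rearrangement inequality, this sum is the minimum over all assignments of the weights $r^{k-1}$ to the $d$ coordinates. The costs of this assignment problem are linear in $p$. Its linear programming dual therefore describes the hypograph of $C[F]$ with $2d$ additional variables and $d^2+1$ inequalities. □

### 6.2 Proof of Theorem 4

We use the sampling and deletion method of Erdős [6]. Take $\phi^0=\sum_ta_tf_t$ and $\hat x$ from Theorem 3, scaled so that $\sum_ta_t=1$. Let $\phi^0$ have $n_0$ variables and degree $d$. All its terms have degree at least two and take values in $[0,K]$, where $K=\rho^d$.

Let $\gamma=\operatorname{tgap}[\phi^0](\hat x)$ and $\gamma'=\operatorname{chgap}[\phi^0](\hat x)$. Choose $\theta>0$ and an integer $c$ such that

$$\gamma-2\theta>(1+\rho-\varepsilon)(\gamma'+3\theta),\qquad 2\theta^2c/K^2\ge n_0.$$

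*Sampling.* Replace each variable by $m$ copies, where $m$ will be large. Let $x$ assign the value $\hat x_j$ to every copy of variable $j$. Draw $cm$ monomials independently: choose $t$ with probability $a_t$, and replace each variable of $f_t$ by an independent, uniformly chosen copy. Let $\tilde\phi$ be the sum of these monomials.

For a vertex $\xi$ of the enlarged box, let $\bar\xi$ be obtained by averaging the copies of each variable. By multilinearity, a random monomial has expected value $\phi^0(\bar\xi)$ at $\xi$. Hoeffding's inequality [7] gives

$$\Pr\Big(\Big|\frac{\tilde\phi(\xi)}{cm}-\phi^0(\bar\xi)\Big|>\theta\Big)\le2e^{-2\theta^2cm/K^2}\le2e^{-n_0m}.$$

There are $2^{n_0m}$ vertices. With probability tending to one, the deviation is therefore at most $\theta$ at all of them. If a random vertex $\xi$ has mean $x$, then $\bar\xi$ lies in the original box and has mean $\hat x$. It follows that

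$$\operatorname{chgap}[\tilde\phi](x)\le cm(\gamma'+2\theta).$$

The gaps of the sampled monomials at $x$ are independent and bounded, with mean $\gamma$. With probability tending to one, their sum is at least $cm(\gamma-\theta)$.

*Deletion.* Consider the bipartite incidence graph between the sampled monomials and the variables. A monomial contains two specified distinct variables with probability at most $m^{-2}$. So the expected number of cycles of length $2k$ is at most

$$(cm)^k(n_0m)^km^{-2k}=(cn_0)^k.$$

By Markov's inequality, with probability tending to one there are at most $\sqrt m$ cycles of length at most $2s$.

Fix an outcome with all these properties, and delete one monomial from each such cycle. Call the resulting function $\phi$. No two remaining monomials share two variables, so they are distinct and all coefficients equal one. The deletion changes each of the two gaps by at most $K\sqrt m$. For large $m$,

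$$\operatorname{tgap}[\phi](x)\ge cm(\gamma-2\theta)>(1+\rho-\varepsilon)\,cm(\gamma'+3\theta)\ge(1+\rho-\varepsilon)\operatorname{chgap}[\phi](x).$$

*Groups.* The incidence graph of any group of at most $s$ terms is a forest. The envelopes of such a group are the sums of the envelopes of its terms, as for Berge-acyclic hypergraphs in [5].

To see this, order the terms so that each shares at most one variable with the earlier ones. For each term choose an optimal distribution on the vertices for its own variables. The distribution of a shared variable is determined by its mean. We can therefore join these distributions one at a time, conditioning on the shared variable. The joint distribution attains all the termwise optima at once.

Hence, for every admissible partition, the gaps of the groups sum to $\operatorname{tgap}[\phi](x)$. □
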